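\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\bar{x}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\ared}{\mathrm{ared}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Convergence Proof for Distributed Derivative-Free\\
Optimization with Two-Level Inexact ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To minimize a separable black-box objective under linear constraints, Fasiku and Tang combine a two-level alternating direction method of multipliers (ADMM) with derivative-free trust-region solvers. Their main theorem states that the method reaches an approximate stationary point in finitely many iterations. We give a short proof that treats smooth and nonsmooth objectives together. After the inner multiplier is eliminated, the augmented Lagrangian equals the objective plus two squares, up to a constant, and the slack and dual updates divide one of the squares by nine. This identity supplies the descent, lower-bound and feasibility estimates. The facts needed about the trust-region solvers are proved directly, without their convergence theorems. For mutually orthogonal constraint blocks, as in consensus problems, the proof applies to the original iteration. For general blocks, we show by example that the theorem fails as printed, and we prove it under the original assumptions once the sweep over the blocks is allowed to repeat.
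\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background}

In \emph{derivative-free optimization (DFO)}, an objective is known only through its values, and the cost of modeling it grows quickly with the dimension. When the objective is a sum of low-dimensional terms, it is natural to give each term to its own solver and to coordinate the solvers by ADMM. Fasiku and Tang \cite{FT} do so with \emph{trust-region} solvers, each stopped when its radius is small. This paper gives a simpler proof of their convergence result \cite[Theorem~1]{FT}.

\subsection{Problem Description}

The problem is
\begin{equation}\label{eq:problem}
\min_{x,\xb}\ f(x)+g(\xb)\qquad\text{s.t.}\qquad Ax+B\xb=b,
\end{equation}
where $x=(x_1,\dots,x_N)$, $f(x)=\sum_i f_i(x_i)$ and $A=[A_1\ \cdots\ A_N]$. All functions are real-valued and locally Lipschitz, and the $f_i$ may be nonconvex. No rank or range condition is placed on $A$ or $B$.

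We write $\partial$ for the Clarke subdifferential. It reduces to the gradient for a $C^1$ function and to the usual subdifferential for a convex one. In general, $\partial\varphi(u)$ is the convex hull of the limits of $\nabla\varphi$ along points of differentiability tending to $u$ \cite[Theorem~2.5.1]{Clarke}. Hence adding a $C^1$ function translates $\partial\varphi$ by its gradient, and $\partial f(x)=\prod_i\partial f_i(x_i)$.

\subsection{Relevant Literature}

The two-level ADMM is due to Sun and Sun \cite{SS}, whose analysis draws on \cite{WYZ}. Tang and Daoutidis \cite{TD} allowed inexact subproblem solutions, and \cite{FT} adapts their argument to DFO. These are the closest earlier proofs. They weigh the descent from the slack update against the ascent from the dual update, and bound the augmented Lagrangian below by a separate argument. The proof in \cite{FT} also invokes the convergence theory of the two solvers, which come from Conn, Scheinberg and Vicente \cite{CSV} and from Liuzzi, Lucidi, Rinaldi and Vicente \cite{LLRV}.

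Several ingredients below are borrowed. From \cite{SS,TD} we keep the augmented Lagrangian as a potential, the relation $y=-\lambda-\beta z$, the estimate for the convex block, and the final distinction between bounded and unbounded penalties, which is classical \cite{ABMS}. Viewing the augmented Lagrangian as a function of primal variables alone underlies the Douglas--Rachford merit function \cite{LP} and envelope \cite{TP}, which were developed for exact two-block splitting. Our identity is the explicit form that this idea takes for a quadratic slack term. The two elementary solver estimates that we reprove, namely that a small radius forces success and that steps cannot be too short, come from \cite{CSV} and \cite{LLRV}.

It is known that parallel block updates can make augmented Lagrangian methods diverge \cite{HHY}. For convex problems, near-orthogonality of the blocks \cite{DLPY} and additional Gauss--Seidel sweeps \cite{CG} have been studied as remedies.

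\subsection{Summary of Contributions}

\textbf{1. One identity for both ADMM levels.}
Identity \eqref{eq:identity} gives the exact effect of the slack and dual updates. It also displays the lower bound needed in the inner loop and the feasibility bound needed in the outer loop.

\textbf{2. A direct treatment of the solvers.}
A solver call works only with radii above its tolerance, so each successful step gains a fixed amount, and no asymptotic theory is needed. The gradient bound is read off from the last contraction of the radius. This replaces \cite[Lemma~3]{FT}, where Case~2 of the proof uses a lower bound on the model gradient as an upper bound. After this step, the smooth and nonsmooth cases have the same proof.

\textbf{3. A correction for coupled blocks.}
If $A_i^\top A_j\ne0$ for some $i\ne j$, the theorem of \cite{FT} can fail, whether its single sweep over the blocks is parallel or sequential. We cover arbitrary $A$ by repeating a sequential sweep until a computable coupling error is small. For orthogonal blocks this error is zero and the iteration is unchanged.

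Section~\ref{sec:prelim} describes the solvers and the two-level framework. Section~\ref{sec:algo} contains the algorithm and the whole proof. Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Both solvers minimize a function $h$ and maintain a point $u$ and a radius $\Delta$. A \emph{call with tolerance $\epsilon>0$} starts with $\Delta>\epsilon$ and returns the current point as soon as the radius is at most $\epsilon$. As in \cite{FT}, the \emph{solver constants}, meaning those of Sections~\ref{sec:smooth} and~\ref{sec:nonsmooth} and of Assumption~\ref{a8}, are common to all calls.

\subsection{The Smooth Trust-Region Solver}\label{sec:smooth}

This solver \cite[Algorithm~1]{FT} uses a quadratic model $m$ with gradient $v$ and Hessian $H$ at $u$. The only property we need of a \emph{fully linear} model is
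\begin{equation}\label{eq:fl}
\|\nabla h(u+s)-\nabla m(u+s)\|\le\kappa_{eg}\Delta\qquad\text{for }\|s\|\le\Delta .
\end{equation}
The parameters, as in \cite{CSV}, are $\eta_1,\alpha,\zeta\in(0,1)$, $\eta_0\in[0,\eta_1]$, $\kappa_{\rm fcd}\in(0,1]$, $\varepsilon_c>0$ and $\mu>\tau>0$. An iteration has three steps.
\begin{enumerate}[label=\textbf{S\arabic*.},leftmargin=*]
\item This step applies if $\|v\|\le\varepsilon_c$ and, in addition, $\Delta>\mu\|v\|$ or $m$ is not certified fully linear. Build fully linear models for the trial radii $\tilde\Delta=\Delta,\alpha\Delta,\alpha^2\Delta,\dots$ until $\tilde\Delta\le\mu\|v\|$. Then replace $\Delta$ by $\min\{\max(\tilde\Delta,\tau\|v\|),\Delta\}$.
\item Find $s$ with $\|s\|\le\Delta$ and
\begin{equation}\label{eq:cauchy}
\pred:=m(u)-m(u+s)\ge\tfrac12\kappa_{\rm fcd}\|v\|\min\{\|v\|,\ \|v\|/\|H\|,\ \Delta\}.
\end{equation}
Put $\ared:=h(u)-h(u+s)$.
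\item If $\ared\ge\eta_1\pred$, the step is \emph{successful}: move to $u+s$ and do not reduce $\Delta$. Otherwise, if $m$ is fully linear, multiply $\Delta$ by $\zeta$, and move to $u+s$ if $\ared\ge\eta_0\pred$. In the remaining case, keep $u$ and $\Delta$ and improve the model. Finitely many improvements give a certified fully linear model.
\end{enumerate}
The stopping test is also applied to the trial radii, since the loop in S1 need not end at a stationary point.

\begin{assumption}\label{a1}
$h$ is $C^1$ and bounded below, and $\nabla h$ is Lipschitz on an open set that contains the trust regions.
\end{assumption}
\begin{assumption}\label{a2}
All models satisfy $\|H\|\le\kappa_{\rm bhm}$.
\end{assumption}

\subsection{The Nonsmooth Trust-Region Solver}\label{sec:nonsmooth}

This solver \cite[Algorithm~2]{FT} obtains its step from
\begin{equation}\label{eq:qp}
\min_{s,t}\ \tfrac12s^\top Hs+t\qquad\text{s.t.}\qquad a_j+v_j^\top s\le t\ \text{ for all }j,\qquad\|s\|^2\le\Delta^2 .
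\end{equation}
Here $H$ is symmetric and the $v_j$ are finitely many unit vectors. How they and the offsets $a_j$ are chosen will not matter. Let $\tilde v$ be the convex combination of the $v_j$ weighted by the Lagrange multipliers of the linear constraints. If $\|\tilde v\|<\bar\epsilon\Delta^{1/2}$, then \eqref{eq:qp} is solved again with a single $v_j$. The problem that finally yields the step therefore has
\begin{equation}\label{eq:agg}
\|\tilde v\|\ge\min\{1,\ \bar\epsilon\Delta^{1/2}\}.
\end{equation}
If $h(u)-h(u+s)\ge\bar\eta\|s\|^{1+p}$, the step is \emph{successful}: the solver moves to $u+s$ and does not reduce $\Delta$. Otherwise it stays at $u$ and multiplies $\Delta$ by $\bar\zeta$. The parameters are $\bar\epsilon,\bar\eta,p>0$ and $\bar\zeta\in(0,1)$.

\begin{assumption}\label{a3}
$h$ is locally Lipschitz.
\end{assumption}
\begin{assumption}\label{a4}
All models satisfy $\|H\|\le\kappa_H\Delta^{-\vartheta}$, where $\kappa_H>0$ and $\vartheta\in(0,1/2)$.
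\end{assumption}

\subsection{The Two-Level Framework}

Throughout, $w:=Ax+B\xb-b$ denotes the constraint violation. Following \cite{SS}, the constraint is written as $w+z=0$ and $z=0$. These equations receive multipliers $y$ and $\lambda$ and penalties $\rho=2\beta$ and $\beta$, which gives the augmented Lagrangian
\begin{equation}\label{eq:L}
L(x,\xb,z,y)=f(x)+g(\xb)+\lambda^\top z+\tfrac\beta2\|z\|^2+y^\top(w+z)+\beta\|w+z\|^2 .
\end{equation}
An inner loop, indexed by $r$, runs ADMM with $(\lambda,\beta)$ fixed. An outer loop, indexed by $k$, updates $(\lambda,\beta)$.

\section{The Algorithm and Its Convergence}\label{sec:algo}

\subsection{Overview}

A \emph{sweep} visits $i=1,\dots,N$ in order. At each $i$ it calls the solver, starting from $x_i$, with $h$ equal to $L$ as a function of $x_i$, and it replaces $x_i$ by the output. If the sweep takes $x$ to $x'$, its \emph{coupling error} is $c=(c_1,\dots,c_N)$, where
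\begin{equation}\label{eq:c}
c_i=\rho A_i^\top\sum_{j>i}A_j(x_j'-x_j).
\end{equation}

\begin{algo}[Two-level inexact ADMM with DFO solvers]\label{alg}
Choose a compact box $[\underline\lambda,\overline\lambda]$ containing $\lambda^1$, numbers $\beta^1>0$, $\gamma>1$ and $\omega\in[0,1)$, and vectors $z^0,z^1$. For $j=1,\dots,4$, choose a final tolerance $\epsilon_j>0$ and positive tolerances $\epsilon_j^k\downarrow0$. For $k=1,2,\dots$, put $(\lambda,\beta)=(\lambda^k,\beta^k)$ and proceed as follows.
\begin{enumerate}[label=\textbf{\arabic*.},leftmargin=*]
\item Choose a starting point $(x,\xb,z,y)$ with $\lambda+\beta z+y=0$.
\item For $r=0,1,\dots$, compute the next inner iterate, marked by $+$:
\begin{enumerate}[label=(\alph*)]
\item Sweep with tolerance $\epsilon_4^{k,r}$, and repeat while $\|c\|>\epsilon_4^{k,r}$. In repeated sweeps, the smooth solver uses $\eta_0=\eta_1$. The result is $x^+$.
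\item Set $\xb^+=\arg\min L(x^+,\cdot\,,z,y)$.
\item Set $z^+=\arg\min L(x^+,\xb^+,\cdot\,,y)$ and $y^+=y+\rho e$, where $e:=w^++z^+$.
\end{enumerate}
With $d_1:=\rho A^\top(B\xb^+-B\xb+z^+-z)$ and $d_2:=\rho B^\top(z^+-z)$, leave the loop when
\begin{equation}\label{eq:test}
\|d_1\|\le\epsilon_1^k,\qquad\|d_2\|\le\epsilon_2^k,\qquad\|e\|\le\epsilon_3^k,\qquad\epsilon_4^{k,r}\le\epsilon_4^k .
\end{equation}
Denote the last iterate by $(x^{k+1},\xb^{k+1},z^{k+1},y^{k+1})$.
\item Return this iterate if $\|w^{k+1}\|\le\epsilon_3$ and $\epsilon_j^k<\epsilon_j$ for $j=1,2,4$.
\item Let $\lambda^{k+1}$ be the projection of $\lambda^k+\beta^kz^k$ onto the box. Set $\beta^{k+1}=\gamma\beta^k$ if $\|z^k\|>\omega\|z^{k-1}\|$, and $\beta^{k+1}=\beta^k$ otherwise.
\end{enumerate}
\end{algo}

The inner tolerances $\epsilon_4^{k,r}$ are positive and must allow \eqref{eq:test} to be passed. That is, in an infinite inner loop with $d_1\to0$, the inequality $\epsilon_4^{k,r}\le\epsilon_4^k$ must hold for infinitely many $r$. Any sequence tending to zero qualifies, and so does the adaptive rule of \cite[Section~3.3]{FT}.

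Suppose that $A_i^\top A_j=0$ for $i\ne j$. This is the case when $x$ is treated as one block, and when each constraint involves at most one $x_i$. Then $c=0$, and each block objective depends on the other $x_j$ only through an additive constant. Step~2(a) is thus a single parallel sweep, and the iteration is that of \cite[Algorithm~3]{FT}, which is written there for $b=0$. Step~3 is a computable test. By Theorem~\ref{thm} it implies the outer stopping condition of \cite{FT}, so that condition is met no later.

The remaining assumptions are also those of \cite{FT}, with the same numbering.

\begin{assumption}\label{a5}
The functions $f_1,\dots,f_N$ and $g$ are bounded below.
\end{assumption}
\begin{assumption}\label{a6}
$g$ is convex, and the minimizer in Step~2(b) exists, is unique, and is available in closed form.
\end{assumption}
\begin{assumption}\label{a7}
For some $\overline L$ independent of $k$, the starting points in Step~1 satisfy $L\le\overline L$.
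\end{assumption}
\begin{assumption}[Nonsmooth case only]\label{a8}
When the nonsmooth solver returns $u$ with final radius $\Delta$, we have $\dist(0,\partial h(u))\le C_2\Delta$.
\end{assumption}

The \emph{smooth case} means that the smooth solver is used under Assumptions~\ref{a1} and~\ref{a2}. The \emph{nonsmooth case} means that the nonsmooth solver is used under Assumptions~\ref{a3}, \ref{a4} and~\ref{a8}.

\subsection{Convergence Analysis}

\begin{lemma}[One solver call]\label{lem:call}
In either case, consider a call with tolerance $\epsilon$ on a function $h$ that is bounded below.
\begin{enumerate}[label=\textup{(\alph*)}]
\item No step increases $h$. Each successful step lowers $h$ by at least some $\sigma>0$ that depends only on $\epsilon$ and the solver constants.
\item The call terminates.
\item Its output $u$ satisfies $\dist(0,\partial h(u))\le C\epsilon$, where $C$ depends only on the solver constants.
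\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every step is computed with $\Delta>\epsilon$. In the smooth case, S1 leaves either $\|v\|>\varepsilon_c$ or $\Delta\le\mu\|v\|$, because $\tau<\mu$. So $\|v\|\ge\min\{\varepsilon_c,\epsilon/\mu\}$, and \eqref{eq:cauchy} and Assumption~\ref{a2} bound $\pred$ below by a positive constant. In the nonsmooth case, either $\|s\|=\Delta$, or the ball constraint in \eqref{eq:qp} is inactive and $Hs=-\tilde v$. So \eqref{eq:agg} and Assumption~\ref{a4} give
\[
\|s\|\ge\min\{\epsilon,\ \epsilon^{\vartheta}/\kappa_H,\ \bar\epsilon\,\epsilon^{\vartheta+1/2}/\kappa_H\}.
\]
In both cases the acceptance rule now gives (a).

(b) By (a), only finitely many steps are successful. After the last of them the radius never grows. An endless call would contract it by a fixed factor infinitely often, and so would bring it below $\epsilon$.

(c) In the nonsmooth case this is Assumption~\ref{a8}. In the smooth case, let $\Delta$ be the radius or trial radius just before the last contraction, so that $\min\{\alpha,\zeta\}\Delta\le\epsilon$. The model at that moment is fully linear on a ball of radius $\Delta$ that contains the output. We claim that
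\[
\|v\|\le K\Delta,\qquad K:=\max\Big\{\frac1\mu,\ 1,\ \kappa_{\rm bhm},\ \frac{2\kappa_{eg}}{(1-\eta_1)\kappa_{\rm fcd}}\Big\}.
\]
A contraction in S1 occurs only if $\|v\|<\Delta/\mu$. For a contraction in S3, we may assume $\|v\|>\max\{1,\kappa_{\rm bhm}\}\Delta$, and then
\[
\tfrac12(1-\eta_1)\kappa_{\rm fcd}\|v\|\Delta\le(1-\eta_1)\pred<\pred-\ared\le\kappa_{eg}\Delta^2 .
\]
The last inequality is the mean value theorem for $h-m$, together with \eqref{eq:fl}. This proves the claim. By \eqref{eq:fl} again, $\|\nabla h\|\le(K+\kappa_{\rm bhm}+\kappa_{eg})\Delta$ on the whole ball, so we may take $C=(K+\kappa_{\rm bhm}+\kappa_{eg})/\min\{\alpha,\zeta\}$.
\end{proof}

From now on we are in either case, Assumptions~\ref{a5} and~\ref{a6} hold, and $C_1:=\sqrt N\,C+1$.

\begin{lemma}[The $x$-update]\label{lem:x}
Step~2(a) terminates and does not increase $L$. Moreover, there is a vector
\begin{equation}\label{eq:d4}
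d_4\in\partial f(x^+)+A^\top\big(y+\rho(Ax^++B\xb+z-b)\big)\qquad\text{with}\qquad\|d_4\|\le C_1\epsilon_4^{k,r}.
\end{equation}
\end{lemma}

\begin{proof}
By Assumption~\ref{a5}, $L$ is bounded below as a function of $x$, so Lemma~\ref{lem:call} applies to every call. A repeated sweep with $c\ne0$ has moved $x$, which it can do only by a successful step. It therefore lowers $L$ by at least $\sigma$, and so there are finitely many sweeps. In the last sweep, call $i$ ends with a subgradient of $L$ in $x_i$ of norm at most $C\epsilon_4^{k,r}$. The later calls translate this subgradient by $c_i$. Stacking the translated vectors gives \eqref{eq:d4}.
\end{proof}

Let $\Lambda$ be the largest norm of a point of $[\underline\lambda,\overline\lambda]$, and put $\underline L:=\inf f+\inf g-\Lambda^2/(2\beta^1)$.

\begin{lemma}[Inner iterations]\label{lem:inner}
Along each inner loop, $L$ is nonincreasing and satisfies
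\begin{equation}\label{eq:lower}
L\ge\underline L+\tfrac\beta2\|w-\lambda/\beta\|^2 .
\end{equation}
Each inner loop terminates.
\end{lemma}

\begin{proof}
The optimality condition for $z^+$ reads $\lambda+\beta z^++y^+=0$. Together with Step~1, this gives $y=-\lambda-\beta z$ at every iterate. Substituting this value of $y$ in \eqref{eq:L} gives, for all $x$, $\xb$ and $z$,
\begin{equation}\label{eq:identity}
\boxed{\ L(x,\xb,z,-\lambda-\beta z)=f(x)+g(\xb)-\frac{\|\lambda\|^2}{2\beta}
+\frac\beta2\Big\|w-\frac\lambda\beta\Big\|^2+\frac\beta2\|w+z\|^2 .\ }
\end{equation}
Since $\beta\ge\beta^1$, this implies \eqref{eq:lower}.

Next, $2\beta e=y^+-y=-\beta(z^+-z)$, so
\[
z^+-z=-2e\qquad\text{and}\qquad w^++z=3e .
\]
Step~2(c) thus changes only the last term of \eqref{eq:identity}, from $\frac\beta2\|3e\|^2$ to $\frac\beta2\|e\|^2$. In Step~2(b), $L$ is a convex function of $\xb$ plus $\beta\|B\xb\|^2$. By the subgradient inequality for that convex function at $\xb^+$, the step lowers $L$ by at least $\beta\|B\xb^+-B\xb\|^2$. Step~2(a) does not increase $L$. Altogether,
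\[
L^+\le L-\beta\|B\xb^+-B\xb\|^2-4\beta\|e\|^2 .
\]
Since $L\ge\underline L$, an infinite loop would have $B\xb^+-B\xb\to0$ and $z^+-z=-2e\to0$. Then $d_1$, $d_2$ and $e$ would tend to zero, and \eqref{eq:test} would be met.
\end{proof}

\begin{theorem}[Global convergence]\label{thm}
Let Assumptions~\ref{a5}--\ref{a7} hold, in either the smooth or the nonsmooth case. For any $\epsilon_1,\dots,\epsilon_4>0$, Algorithm~\ref{alg} stops after finitely many solver, inner and outer iterations. Its output $(x,\xb,z,y)$ satisfies
\begin{equation}\label{eq:kkt}
d_1+d_4\in\partial f(x)+A^\top y,\qquad d_2\in\partial g(\xb)+B^\top y,\qquad d_3=Ax+B\xb-b,
\end{equation}
with $\|d_j\|\le\epsilon_j$ for $j=1,2,3$ and $\|d_4\|\le C_1\epsilon_4$. It is therefore an approximate KKT point in the smooth case, where $\partial f=\{\nabla f\}$, and an approximate Clarke stationary point in the nonsmooth case.
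\end{theorem}

\begin{proof}
Each outer iteration is finite by the three lemmas. Suppose that there are infinitely many. If $\beta^k\to\infty$, then Lemma~\ref{lem:inner} and Assumption~\ref{a7} give
\[
\|w^{k+1}\|\le\Lambda/\beta^k+\sqrt{2(\overline L-\underline L)/\beta^k}\to0 .
\]
Otherwise, Step~4 shows that $\|z^k\|\le\omega\|z^{k-1}\|$ for all large $k$, and \eqref{eq:test} gives $\|w^{k+1}\|\le\|z^{k+1}\|+\epsilon_3^k\to0$. Either way the test in Step~3 is eventually passed, which is a contradiction.

Now consider the last inner iteration, and recall that $y^+=y+\rho(w^++z^+)$. Adding $d_1$ to \eqref{eq:d4} gives the first inclusion in \eqref{eq:kkt}. Adding $d_2$ to the optimality condition $0\in\partial g(\xb^+)+B^\top(y+\rho(w^++z))$ of Step~2(b) gives the second. The norm bounds follow from \eqref{eq:test}, \eqref{eq:d4} and Step~3.
\end{proof}

\begin{remark}
One may wish to let the solver constants grow with the penalty, and hence depend on $k$. The proof is unchanged, and $C_1$ is then the constant of the last outer iteration.
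\end{remark}

\section{Examples}\label{sec:examples}

The algorithm printed in \cite{FT} makes one parallel sweep per inner iteration, while the descent argument there is for one sequential sweep. The next two examples show that neither suffices for general $A$, so some change to the printed statement is unavoidable.

Both examples have scalar blocks with $A_i=1$, $B=0$, $b=0$ and $g(\xb)=\xb^2$, so that $\xb=0$ throughout. We take $\lambda^1=0$ and $\beta^1=1$. The smooth solver uses the exact model $m=h$, minimizes it exactly over the trust region, and has $\varepsilon_c=1$, initial radius $2$ and tolerance less than $2$. Every call below then reaches the minimizer of $h$ in one step and returns it. Assumptions~\ref{a1}, \ref{a2} and \ref{a5}--\ref{a7} hold in both examples.

\subsection{One parallel sweep can cycle}

Let $N=4$ and $f_i(x_i)=x_i^2$, and start from $x_i=1$, $z=-2$, $y=2$. In a parallel sweep, each block minimizes $u^2+(u+2)^2$, so $x_i^+=-1$. Step~2(c) gives $z^+=2$ and $y^+=-2$. The iterate has changed sign, and by symmetry it changes sign at every iteration. Since $|e|=2$ each time, the first inner loop never ends if $\epsilon_3^1<2$.

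\begin{remark}
Parallel updates can be retained by a standard variable splitting (see \cite{DLPY}). Write the constraint as $A_ix_i=\xi_i$ and $\sum_i\xi_i+B\xb=b$, and append the $\xi_i$ to $\xb$. The blocks $x_i$ then occupy disjoint rows, so for the split problem Theorem~\ref{thm} concerns the unmodified iteration of \cite{FT}.
\end{remark}

\subsection{One sequential sweep can miss stationarity}

Let $N=2$, $f_1(x_1)=(x_1-2)^2$ and $f_2=0$. Take $z^0=z^1=0$ and $\epsilon_4^{k,r}=\epsilon_4^k$, and start every inner loop from the feasible point $x=0$ with $z=y=0$. The first block minimizes $(u-2)^2+u^2$, and the second then minimizes $(1+u)^2$. Thus $x^+=(1,-1)$ and $z^+=y^+=0$. We get $d_1=d_2=e=0$, so \eqref{eq:test} is passed at once, and $\lambda$ and $\beta$ never change. Every outer iteration ends at the same point, where $\nabla f(x)+A^\top y=(-2,0)$. Hence \eqref{eq:kkt} is never met if $\epsilon_1+C_1\epsilon_4<2$. The undetected residual $(-2,0)$ is exactly the coupling error \eqref{eq:c}.

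\begin{remark}
This is the only defect of a single sequential sweep. With such a sweep, Section~\ref{sec:algo} goes through with $\|d_4\|\le\sqrt N\,C\epsilon_4^{k,r}+\|c\|$. One may therefore keep the single sweep and add $\|c\|\le\epsilon_4^k$ to \eqref{eq:test}, provided that $\inf_r\epsilon_4^{k,r}>0$, as in the adaptive rule of \cite{FT}, and that $\eta_0>0$ in the smooth case. Indeed, by the proof of Lemma~\ref{lem:call}(a), every sweep that moves $x$ then lowers $L$ by a fixed amount. By \eqref{eq:lower}, an infinite inner loop would have $c=0$ for all large $r$. So Theorem~\ref{thm} holds for this variant too.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The convergence of the two-level derivative-free ADMM rests on two elementary facts. A trust-region call gains a fixed amount at each successful step, and the augmented Lagrangian has the form \eqref{eq:identity} along the inner iterates. They yield both cases of the theorem of Fasiku and Tang, for the original iteration when the blocks are orthogonal and for a corrected $x$-update in general. In the nonsmooth case, Assumption~\ref{a8} remains a hypothesis, as it is in \cite{FT}. It would be useful to replace it by a certificate that the solver can verify.

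\end{document}
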